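\documentclass[oneside,11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\uL}{\underline{L}}
\newcommand{\oL}{\overline{L}}
\newcommand{\uU}{\underline{U}}
\newcommand{\oU}{\overline{U}}
\newcommand{\oy}{\overline{y}}
\newcommand{\Vpost}{\tilde V_{\mathrm{post}}}
\newcommand{\Vpre}{\tilde V_{\mathrm{pre}}}

\begin{document}

\title[A reservation wage proof of the optimal retirement theorem]{A Reservation Wage Proof of the Optimal Portfolio, Consumption, and Retirement Theorem Under Exponential Utility}
\author{Claude}
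\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Gang and Shin on investment, consumption, and irreversible retirement under exponential (CARA) utility. To each level of marginal utility we attach a reservation wage. A single integral identity then yields, for every wage, a smooth majorant of the post-retirement dual function. Using the larger of the actual wage and the reservation wage, we obtain one process that is a supermartingale under every admissible plan and a bounded martingale under the optimal one. This gives the duality formula, the optimal plan, and the income threshold for never retiring. No variational inequality, dynamic programming principle, or replication theorem is needed. We also restore a term missing from the original statement and show that the correction is necessary.
\end{abstract}

\maketitle

\section{Introduction}

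Voluntary retirement adds an irreversible stopping decision to the consumption and investment problem of Merton \cite{M1,M2}. Models of this kind were solved by Choi and Shim \cite{CS}, Farhi and Panageas \cite{FP}, and Dybvig and Liu \cite{DL}, and for CARA utility by Choi and Lee \cite{CL}. Gang and Shin \cite{GS} consider exponential utility of consumption and leisure, where consumption has weight $\alpha$ and retirement raises leisure from $\uL$ to $\oL$. Their main theorem \cite[Theorem 8.2]{GS} identifies the value function and the optimal plan. It also states that an agent with income $Y$ works forever exactly when $Y\ge\frac{1-\alpha}{\alpha}(\oL-\uL)$. The purpose of this paper is to simplify its proof.

The proof in \cite{GS} follows the dual method \cite{KLS,CH,KW}. It splits the problem at retirement by dynamic programming, solves the dual equations region by region, and solves a variational inequality by smooth fit. It then returns to the original problem through a replication lemma of Karatzas and Wang \cite{KW}. The most economical earlier treatment that we know, and the closest to ours, is that of Jeon and Koo \cite{JK} for general utilities. (The strict inequality in their Assumption 1(ii) fails in the present model, but their method adapts.) They avoid the splitting. They still need a static budget constraint, a variational inequality, a verification theorem for solutions that are not $C^2$, and growth and transversality estimates. The recent work of Gang, Park, and Shin \cite{GPS} on a related model also proceeds by free boundary analysis.

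We make two simplifications. First, we replace the variational inequality by the identity \eqref{gap}, whose right-hand side is visibly non-negative. The retirement region needs no separate inequality: there we raise the wage until the agent is just willing to retire, which can only increase an upper bound. As a result, It\^o's formula is applied only to $C^2$ functions. Second, we verify optimality directly in the original problem, using the single process \eqref{Z}. Since exponential utility is bounded on $c\ge0$, so is this process under the optimal plan, and no moment estimates are required. From stochastic calculus we use only It\^o's formula and the fact that a local supermartingale bounded below is a supermartingale.

The ingredients have the following sources. Bounding a stopping reward by a harmonic function that touches it is the method of Beibel and Lerche \cite{BL} and Christensen and Irle \cite{CI}. The reservation wage is an index of Gittins type; see Karatzas \cite{K} and Bank and Baumgarten \cite{BB}. Writing a resolvent as two one-sided averages is the Wiener--Hopf factorization, applied to stopping problems by Boyarchenko and Levendorski\u{\i} \cite{BoL}. The monotonicity of the ratio \eqref{q}, the form of the dual value function, and the standard computation of the optimal wealth dynamics all appear in \cite{JK}. Our contribution is to combine these ideas so that the machinery listed above is not needed.

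One point about the statement should be made at the outset. The decomposition of the dual value function printed in \cite[Theorem 8.2]{GS} omits the income forfeited at retirement, although this term is present in the definition \cite[(5.4)]{GS}. The omission carries over to the pre-retirement portfolio. We prove the theorem, for all parameters and all initial wealths, with this term restored. Remark \ref{correction} shows that the two printed formulas fail without it.

Sections \ref{sec:model} and \ref{sec:problem} fix the setting. The proof occupies Sections \ref{sec:post}--\ref{sec:verification}. Section \ref{sec:properties} records consequences and compares our formulas with those of \cite{GS}, and Section \ref{sec:conclusions} concludes.

\section{Model}\label{sec:model}

Let $B$ be a Brownian motion on a filtered probability space satisfying the usual conditions. The market has a bond with interest rate $r>0$ and a stock with drift $\mu>r$ and volatility $\sigma>0$. We put $\theta:=(\mu-r)/\sigma$.

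A \emph{plan} $(c,\pi,\tau)$ consists of a consumption rate $c\ge0$ and an amount $\pi$ held in the stock, both progressively measurable, and a stopping time $\tau\in[0,\infty]$ at which the agent retires. For $t<\tau$ she has income $Y>0$ and leisure $l_t=\uL>0$. For $t\ge\tau$ she has no income and leisure $l_t=\oL>\uL$. Her wealth satisfies
\begin{equation}\label{wealth}
dX_t=\big\{rX_t+(\mu-r)\pi_t-c_t+Y\one_{\{t<\tau\}}\big\}\,dt+\sigma\pi_t\,dB_t,\qquad X_0=x>-Y/r.
\end{equation}
The plan is \emph{admissible} if, almost surely, $\int_0^t(c_s+\pi_s^2)\,ds<\infty$ for all $t$ and
\begin{equation}\label{admissible}
X_t>-Y/r\quad\text{for }t<\tau,\qquad X_t\ge0\quad\text{for }t\ge\tau.
\end{equation}

\section{Optimization problem}\label{sec:problem}

Fix $\beta,\gamma>0$ and $\alpha\in(0,1)$. Let $U(c,l):=-A(l)e^{-\gamma c}/\gamma$, where $A(l):=e^{-\gamma(1-\alpha)l/\alpha}$. The value function is the supremum over admissible plans
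\[
V(x):=\sup_{(c,\pi,\tau)}J(c,\pi,\tau),\qquad J(c,\pi,\tau):=\E\int_0^\infty e^{-\beta t}U(c_t,l_t)\,dt.
\]
We abbreviate
\[
a:=A(\uL),\qquad b:=A(\oL)<a,\qquad Y^*:=\frac1\gamma\ln\frac ab=\frac{1-\alpha}{\alpha}(\oL-\uL).
\]

For $A,y>0$, the concave function $c\mapsto-Ae^{-\gamma c}/\gamma-cy$ is maximized over $c\ge0$ at $c=\frac1\gamma(\ln\frac Ay)^+$. Its maximum $u_A(y)$ satisfies
\begin{equation}\label{conjugate}
u_A(y)=-\frac1\gamma\int_0^A\min\Big(1,\frac ys\Big)\,ds,\qquad u_A'(y)=-\frac1\gamma\Big(\ln\frac Ay\Big)^+.
\end{equation}
In particular $u_A\in C^1$, and both $u_A(y)$ and $yu_A'(y)$ are bounded. The dual utilities before and after retirement are $\uU:=u_a$ and $\oU:=u_b$.

For $y>0$, let $y_t:=y\,e^{(\beta-r-\theta^2/2)t-\theta B_t}$, so that $dy_t=y_t\{(\beta-r)\,dt-\theta\,dB_t\}$. If $f\in C^2$, the process $e^{-\beta t}f(y_t)$ has drift $e^{-\beta t}\cL f(y_t)$, where
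\[
\cL f:=\tfrac12\theta^2y^2f''+(\beta-r)yf'-\beta f.
\]
With $D:=y\frac{d}{dy}$ we have $\cL=P(D)$, where $P(m):=\frac12\theta^2m(m-1)+(\beta-r)m-\beta$. Since $P(0)=-\beta$ and $P(1)=-r$, the roots of $P$ satisfy $m_-<0<1<m_+$, and
\begin{equation}\label{factor}
\cL=\tfrac12\theta^2(D-m_+)(D-m_-),\qquad \kappa:=\frac{2}{\theta^2(m_+-1)}=\frac{1-m_-}{r}.
\end{equation}

\section{Dual functions for post-retirement and the benchmark case}\label{sec:post}

We invert the two factors in \eqref{factor} one at a time. For bounded continuous $u$, put
\begin{equation}\label{G}
g(z):=\frac{2}{\theta^2}\,z^{m_+}\int_z^\infty\eta^{-1-m_+}u(\eta)\,d\eta,\qquad
Gu(y):=y^{m_-}\int_0^yz^{-1-m_-}g(z)\,dz.
\end{equation}
Define $\Vpost:=G\oU$. The function $G\uU$ plays the same role for an agent whose leisure is always $\uL$.

\begin{lemma}\label{resolvent}
Let $u=u_A$ and $v=Gu$. Then

\noindent(i) $v\in C^3((0,\infty))$ and $\cL v=-u$;

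\noindent(ii) $v(y)$ and $yv'(y)$ are bounded;

\noindent(iii) $v'$ increases strictly from $-\infty$ to $0$.
\end{lemma}

\begin{proof}
Differentiating \eqref{G} gives $(D-m_+)g=-2u/\theta^2$ and $(D-m_-)v=g$. Since $u\in C^1$, this proves (i). The substitutions $z=ys$ and $\eta=z\xi$ give
\[
v(y)=\frac2{\theta^2}\int_0^1\!\!\int_1^\infty s^{-1-m_-}\xi^{-1-m_+}u(ys\xi)\,d\xi\,ds.
\]
The weight is integrable, and $u$ and $Du$ are bounded. Hence $Dv=G(Du)$, and (ii) follows. Dividing by $y$, we obtain the convergent integral
\[
v'(y)=\frac2{\theta^2}\int_0^1\!\!\int_1^\infty s^{-m_-}\xi^{-m_+}u'(ys\xi)\,d\xi\,ds.
\]
The function $u'$ increases strictly from $-\infty$ to $0$ on $(0,A]$ and vanishes afterwards. So $v'$ is strictly increasing, and its limits follow by monotone convergence.
\end{proof}

\section{Reservation wage and the retirement boundary}\label{sec:wage}

By \eqref{conjugate}, the gain from leisure, measured in units of money, is
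\begin{equation}\label{q}
q(y):=\frac{\oU(y)-\uU(y)}{y}=\frac1\gamma\int_b^a\frac{ds}{\max(s,y)}.
\end{equation}
This function is continuous, equals $Y^*$ on $(0,b]$, and decreases strictly to $0$ on $[b,\infty)$. We define the \emph{reservation wage} as its average
\begin{equation}\label{rho}
\rho(y):=(m_+-1)\int_1^\infty\xi^{-m_+}q(y\xi)\,d\xi.
\end{equation}
The weight has total mass one. Therefore $\rho$ is continuous and strictly decreasing on $(0,\infty)$, with $\rho(0+)=Y^*$ and $\rho(\infty)=0$. For a wage $w>0$, set
\[
p(w):=\begin{cases}\rho^{-1}(w),&w<Y^*,\\0,&w\ge Y^*,\end{cases}
\qquad K_w:=\kappa\int_0^{p(w)}z^{-m_-}\{\rho(z)-w\}\,dz.
\]
Thus $K_w>0$ if $w<Y^*$, and $K_w=0$ otherwise. Finally, let
\[
W_w(y):=G\uU(y)+\frac wr\,y+K_w\,y^{m_-}.
\]

\begin{lemma}\label{majorant}
For all $w,y>0$,
\begin{equation}\label{gap}
W_w(y)-\Vpost(y)=\kappa\,y^{m_-}\int_{p(w)}^yz^{-m_-}\{w-\rho(z)\}\,dz.
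\end{equation}
Consequently $W_w(y)\ge\Vpost(y)$. Equality holds if and only if $y=p(w)$, and then $W_w'(y)=\Vpost'(y)$.
\end{lemma}

\begin{proof}
For $u=\oU-\uU$, the function $g$ in \eqref{G} is $\kappa z\rho(z)$. Together with \eqref{factor}, this gives
\[
\Vpost(y)-G\uU(y)=\kappa\,y^{m_-}\int_0^yz^{-m_-}\rho(z)\,dz,\qquad
\frac wr\,y=\kappa\,y^{m_-}\int_0^yz^{-m_-}w\,dz,
\]
and \eqref{gap} follows. The integrand in \eqref{gap} has the sign of $z-p(w)$, so the integral is positive for $y\ne p(w)$. If $p(w)>0$, then $W_w-\Vpost$ has a minimum there, and its derivative vanishes.
\end{proof}

We now define the retirement boundary, the retirement time, and the dual value function by
\begin{equation}\label{candidate}
\oy:=p(Y),\qquad\tau^*:=\inf\{t\ge0:y_t\le\oy\},\qquad
\tilde V(y):=\begin{cases}\Vpost(y),&0<y\le\oy,\\W_Y(y),&y>\oy.\end{cases}
\end{equation}

\section{Verification and summary}\label{sec:verification}

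Throughout, a term with the factor $e^{-\beta\tau}$ is taken to be zero on $\{\tau=\infty\}$.

\begin{lemma}\label{upper}
Let $y>0$, $w\ge Y$, $K\ge0$, and $W(z):=G\uU(z)+wz/r+Kz^{m_-}$. If an admissible plan satisfies $\Gamma:=e^{-\beta\tau}(W-\Vpost)(y_\tau)\ge0$ almost surely, then
\[
J(c,\pi,\tau)+\E[\Gamma]\le W(y)+xy.
\]
\end{lemma}

\begin{proof}
Let $\phi_t:=W$ for $t<\tau$ and $\phi_t:=\Vpost$ for $t\ge\tau$. Consider
\begin{equation}\label{Z}
Z_t:=\int_0^te^{-\beta s}U(c_s,l_s)\,ds+e^{-\beta t}\{\phi_t(y_t)+y_tX_t\}+\Gamma\one_{\{t\ge\tau\}}.
\end{equation}
The last term cancels the jump at $\tau$, because
\[
e^{-\beta t}\phi_t(y_t)+\Gamma\one_{\{t\ge\tau\}}=e^{-\beta t}\Vpost(y_t)+e^{-\beta(t\wedge\tau)}(W-\Vpost)(y_{t\wedge\tau}).
\]
So $Z$ is an It\^o process with $Z_0=W(y)+xy$. By \eqref{wealth}, the drift of $e^{-\beta t}y_tX_t$ is $e^{-\beta t}y_t(Y\one_{\{t<\tau\}}-c_t)$. By Lemma \ref{resolvent}(i), $\cL W(z)=-\uU(z)-wz$ and $\cL\Vpost=-\oU$. Hence the drift of $Z$ is $e^{-\beta t}$ times
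\begin{equation}\label{drift}
\begin{cases}
U(c_t,\uL)-c_ty_t-\uU(y_t)-(w-Y)y_t,&t<\tau,\\
U(c_t,\oL)-c_ty_t-\oU(y_t),&t\ge\tau,
\end{cases}
\end{equation}
which is non-positive. By \eqref{admissible}, $\phi_t(y_t)+y_tX_t$ is at least $G\uU(y_t)$ before $\tau$ and at least $G\oU(y_t)$ afterwards. It is therefore at least a constant $-C$. As $U(c_t,l_t)$ is bounded, $Z$ is bounded below, and so it is a supermartingale. Thus
\[
Z_0\ge\E[Z_t]\ge\E\int_0^te^{-\beta s}U(c_s,l_s)\,ds-Ce^{-\beta t}+\E[\Gamma\one_{\{t\ge\tau\}}],
\]
and we let $t\to\infty$.
\end{proof}

\begin{theorem}\label{main}
Let $\oy$, $\tau^*$, and $\tilde V$ be given by \eqref{candidate}, and let $x>-Y/r$.

\noindent(i) There is a unique $y>0$ with $x=-\tilde V'(y)$, and
\[
V(x)=\tilde V(y)+xy=\inf_{z>0}\big(\tilde V(z)+xz\big).
\]
(ii) Start $(y_t)$ at this $y$. Then $(c^*,\pi^*,\tau^*)$ is admissible and optimal, with wealth $X^*$, where
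\[
(X_t^*,\pi_t^*,c_t^*):=\begin{cases}
\Big(-\tilde V'(y_t),\ \frac\theta\sigma y_t\tilde V''(y_t),\ \frac1\gamma\big(\ln\frac{A(\uL)}{y_t}\big)^+\Big),&t<\tau^*,\\[6pt]
\Big(-\Vpost'(y_t),\ \frac\theta\sigma y_t\Vpost''(y_t),\ \frac1\gamma\big(\ln\frac{A(\oL)}{y_t}\big)^+\Big),&t\ge\tau^*.
\end{cases}
\]
(iii) If $Y\ge\frac{1-\alpha}{\alpha}(\oL-\uL)$, every optimal plan has $\tau=\infty$ almost surely. Otherwise, every optimal plan has $\mathbb P(\tau<\infty)>0$.

\noindent(iv) For every starting point $y>0$, we have $\Vpost(y)=\E\int_0^\infty e^{-\beta t}\oU(y_t)\,dt$ and
\begin{equation}\label{dual}
\tilde V(y)=\frac Yr\,y+\sup_\tau\E\bigg[\int_0^\tau e^{-\beta t}\uU(y_t)\,dt+e^{-\beta\tau}\Big(\Vpost(y_\tau)-\frac Yr\,y_\tau\Big)\bigg].
\end{equation}
The supremum is attained at $\tau^*$. That is, with $\Vpre(y):=\frac Yry+\E\int_0^{\tau^*}e^{-\beta t}\uU(y_t)\,dt$,
\begin{equation}\label{decomposition}
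\tilde V(y)=\Vpre(y)+\E\Big[e^{-\beta\tau^*}\Big(\Vpost(y_{\tau^*})-\frac Yr\,y_{\tau^*}\Big)\Big].
\end{equation}
\end{theorem}

\begin{proof}
\emph{Choice of the wage.} Given any $y>0$, take
\[
w:=\max\{Y,\rho(y)\},\qquad W:=W_w.
\]
If $y>\oy$, then $w=Y$ and $p(w)=\oy$. If $y\le\oy$, then $p(w)=y$ and $\tau^*=0$. In both cases, Lemma \ref{majorant} shows that $W$ and $\tilde V$ have the same value and derivative at $y$, and that
\begin{equation}\label{contact}
w=Y\ \text{ unless }\tau^*=0,\qquad (W,W')(y_{\tau^*})=(\Vpost,\Vpost')(y_{\tau^*})\ \text{ on }\{\tau^*<\infty\}.
\end{equation}
Since $W\ge\Vpost$, Lemma \ref{upper} applies to every admissible plan. Hence
\begin{equation}\label{weak}
V(x)\le\tilde V(y)+xy\qquad\text{for all }y>0.
\end{equation}

\emph{Proof of (i) and (ii).} By Lemma \ref{resolvent}(iii) and $K_Y\ge0$, the function $W_Y'$ increases strictly from $-\infty$ to $Y/r$, and $\Vpost'$ increases strictly from $-\infty$ to $0$. They agree at $\oy$ if $\oy>0$. So $\tilde V'$ is a bijection from $(0,\infty)$ onto $(-\infty,Y/r)$, and $x=-\tilde V'(y)$ determines $y$.

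Take $\phi_t$ as in Lemma \ref{upper}, with $\tau=\tau^*$. Then $X_t^*=-\phi_t'(y_t)$. This process starts at $x$, satisfies \eqref{admissible} by the ranges just found, and does not jump at $\tau^*$ by \eqref{contact}. Differentiating the equations for $\cL W$ and $\cL\Vpost$, and using \eqref{conjugate} and \eqref{contact}, we get
\[
\tfrac12\theta^2y_t^2\phi_t'''(y_t)+(\theta^2+\beta-r)y_t\phi_t''(y_t)-r\phi_t'(y_t)=c_t^*-Y\one_{\{t<\tau^*\}}.
\]
It\^o's formula, applied before and after $\tau^*$, now gives
\begin{equation}\label{optimalwealth}
dX_t^*=\big\{rX_t^*+\theta^2y_t\phi_t''(y_t)-c_t^*+Y\one_{\{t<\tau^*\}}\big\}\,dt+\theta y_t\phi_t''(y_t)\,dB_t.
\end{equation}
This is \eqref{wealth} for $(c^*,\pi^*,\tau^*)$. The paths of $c^*$ and $\pi^*$ are locally bounded, so the plan is admissible.

For this plan, $\Gamma=0$ and \eqref{drift} vanishes, by \eqref{contact} and the choice of $c^*$. Moreover,
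\[
\phi_t(y_t)+y_tX_t^*=\begin{cases}
(G\uU-DG\uU)(y_t)+(1-m_-)K_Y\,y_t^{m_-},&t<\tau^*,\\
(G\oU-DG\oU)(y_t),&t\ge\tau^*.
\end{cases}
\]
The term $K_Yy_t^{m_-}$ is bounded for $t<\tau^*$, because $y_t>\oy$ and because $K_Y=0$ when $\oy=0$. The other terms are bounded by Lemma \ref{resolvent}(ii). So $Z$ is a bounded martingale, and
\[
J(c^*,\pi^*,\tau^*)=\lim_{t\to\infty}\E[Z_t]=Z_0=\tilde V(y)+xy.
\]
With \eqref{weak}, this proves (i) and (ii).

\emph{Proof of (iii).} Keep the same $y$, so that $V(x)=W(y)+xy$. If $Y\ge Y^*$, then $p(w)=0$ and $W>\Vpost$ everywhere. For an optimal plan Lemma \ref{upper} gives $\E[\Gamma]=0$, which forces $\tau=\infty$. If $Y<Y^*$, then $w<Y^*$ and $K_w>0$. A plan with $\tau=\infty$ almost surely satisfies the hypothesis of Lemma \ref{upper} with $K=0$. Its value is therefore at most $V(x)-K_wy^{m_-}<V(x)$.

\emph{Proof of (iv).} The process $e^{-\beta t}\Vpost(y_t)+\int_0^te^{-\beta s}\oU(y_s)\,ds$ is a bounded martingale by Lemma \ref{resolvent}, which gives the first formula. Likewise,
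\[
M_t:=e^{-\beta t}\Big(W(y_t)-\frac Yr\,y_t\Big)+\int_0^te^{-\beta s}\uU(y_s)\,ds
\]
has drift $-(w-Y)e^{-\beta t}y_t\le0$, and $W(z)-Yz/r$ is bounded below. So $M$ is a supermartingale. Apply Fatou's lemma to $M_{t\wedge\tau}$ and use $W\ge\Vpost$. This bounds the expectation in \eqref{dual} by $M_0=\tilde V(y)-Yy/r$. For $\tau=\tau^*$, the stopped process has zero drift and is bounded, as above. By \eqref{contact}, equality then holds.
\end{proof}

\section{Properties of the optimal plan}\label{sec:properties}

We first compare Theorem \ref{main} with the statement in \cite{GS}.

\begin{remark}[The boundary]
In \cite[(6.5)]{GS}, the boundary is the zero of
\[
\int_y^\infty z^{-1-m_+}\{\uU(z)-\oU(z)+Yz\}\,dz=\frac{y^{1-m_+}}{m_+-1}\{Y-\rho(y)\},
\]
and it is $0$ when there is no zero. It therefore equals our $\oy$. Evaluating \eqref{rho}, with $m=m_+$, gives
\[
\gamma\rho(y)=\begin{cases}
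\ln\frac ab-\frac{(y/b)^{m-1}-(y/a)^{m-1}}{m(m-1)},&y\le b,\\[4pt]
\ln\frac ay+\frac{m-2}{m-1}-\frac{(m-1)b}{my}+\frac{(y/a)^{m-1}}{m(m-1)},&b\le y\le a,\\[4pt]
\frac{(m-1)(a-b)}{my},&y\ge a.
\end{cases}
\]
The cases in \cite[(6.7)--(6.8)]{GS} are the equation $\rho(\oy)=Y$ on these three ranges, with $Y_1=\rho(b)$ and $Y_2=\rho(a)$. Taking the infimum in $\tau^*$ over $t>0$, as is done there, changes $\tau^*$ only on a null set.
\end{remark}

\begin{remark}[The restored term]\label{correction}
The statement in \cite{GS} has \eqref{decomposition} without $-\frac Yry_{\tau^*}$, and it has $\Vpre''$ in place of $\tilde V''$ in the pre-retirement portfolio. If $Y\ge Y^*$, then $\tau^*=\infty$ and both formulas agree with ours. If $Y<Y^*$, both fail.

For $y\le\oy$, the printed decomposition equals $\Vpost(y)+Yy/r$. However, \eqref{dual}, which is the definition of $\tilde V$ in \cite{GS}, equals $\Vpost(y)$.

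For the portfolio, start $(y_t)$ at any $y>\oy$. The stopped process $e^{-\beta(t\wedge\tau^*)}y_{t\wedge\tau^*}^{m_-}$ is a bounded martingale, so $\E[e^{-\beta\tau^*}]=(y/\oy)^{m_-}$. By \eqref{decomposition}, $\Vpre$ coincides on $(\oy,\infty)$ with
\[
F(z):=W_Y(z)+C_0z^{m_-},\qquad C_0:=\oy^{\,-m_-}\{Y\oy/r-\Vpost(\oy)\}>0.
\]
Since $\cL F=\cL W_Y$, the computation \eqref{optimalwealth} shows that the printed plan has wealth $-F'(y_t)+\delta e^{rt}$ up to $\tau^*$, where $\delta:=x+F'(y)$. Suppose $\delta<0$. Then \eqref{admissible} fails with positive probability, since $F'(\infty)=Y/r$ and $y_1$ is essentially unbounded on $\{\tau^*>1\}$. Suppose $\delta\ge0$. Then on $\{\tau^*<\infty\}$ the wealth at retirement exceeds $-\Vpost'(\oy)$ by at least $\varepsilon:=-m_-C_0\oy^{\,m_--1}>0$. This surplus stays in the bond forever, so consuming an extra $r\varepsilon$ after $\tau^*$ is admissible and strictly better.
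\end{remark}

The same formulas give the comparative statics of \cite[Proposition 9.1]{GS} for the corrected plan.

\begin{proposition}
Let $Y<Y^*$.

\noindent(i) The boundary $\oy$ falls strictly as $Y$ or $\uL$ rises, and rises strictly with $\oL$.

\noindent(ii) After retirement, $c^*$ and $\pi^*$ are functions of wealth that do not involve $Y$, $\uL$, or $\oL$.

\noindent(iii) Fix a wealth $x$ at which the agent works. If $c^*=0$ there, then $\pi^*=\frac\theta\sigma(1-m_-)(x+\frac Yr)$. As long as she works and $c^*>0$, an increase in $Y$ strictly raises $c^*$, and an increase in $\oL-\uL$ strictly lowers $c^*$ and strictly raises $\pi^*$.
\end{proposition}

\begin{proof}
By \eqref{q}, $\rho$ is strictly increasing in $a$ and strictly decreasing in $b$. With $\rho(\oy)=Y$, this gives (i). Let $v:=Gu_1$ and $z:=y/a$. Since $u_A(y)=Au_1(y/A)$, before retirement we have $c^*=\frac1\gamma(-\ln z)^+$ and
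\begin{equation}\label{scaled}
x+\frac Yr=-v'(z)-m_-\hat Kz^{m_--1},\qquad\frac\sigma\theta\pi^*=(1-m_-)\Big(x+\frac Yr\Big)+g'(z),
\end{equation}
where $g=(D-m_-)v$ and $\hat K:=\kappa\int_0^\infty\eta^{-m_-}(\rho(a\eta)-Y)^+\,d\eta$. After retirement the same formulas hold with $z=y/b$ and with $Y$ and $\hat K$ replaced by $0$. This proves (ii).

Next, $q(a\eta)=\frac1\gamma\int_{b/a}^1ds/\max(s,\eta)$. So $\hat K$ depends on leisure only through $\oL-\uL$, is strictly increasing in this difference, and is strictly decreasing in $Y$. By the first equation in \eqref{scaled}, $z$ has the same three properties. Finally, $g'(z)=\frac2{\theta^2}\int_1^\infty\xi^{-m_+}u_1'(z\xi)\,d\xi$ is strictly increasing on $(0,1]$ and zero on $[1,\infty)$. This gives (iii).
\end{proof}

\section{Conclusions}\label{sec:conclusions}

In the model of Gang and Shin, the agent retires when her reservation wage $\rho(y_t)$ first reaches her actual wage. The range of $\rho$ is $\big(0,\frac{1-\alpha}{\alpha}(\oL-\uL)\big)$, which accounts for the income threshold. The monotonicity of $\rho$ also makes each $W_w$ a smooth majorant of the post-retirement dual function. This reduces the proof of optimality to It\^o's formula and the boundedness of the utility.

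\end{document}
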